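# THE TOTAL WORK OF INEXACT SHIFT-AND-INVERT ITERATIONS FOR FUNCTIONS OF HERMITIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Inexact inverse iteration obtains an eigenvector for the price of a bounded number of linear solves, however high the accuracy. We determine the corresponding price of $f(A)b$. Let $X$ be a finite union of intervals, bounded below and containing a half-line, and let $f$ be continuous on $X\cup\{\infty\}$. Let $A$ range over the Hermitian matrices with spectrum in $X$, and suppose that at every shift an inner step reduces the residual by a factor $\iota$. We show that the least worst-case number of inner steps with which a deterministic method reaches accuracy $\delta$ is $\sum_j\ln_+(E_j/\delta)/\ln(1/\iota)$, up to an explicit remainder. Here $E_j$ is the error of best rational approximation of degree $j$ to $f$ on $X$. The remainder is of lower order when $E_j$ decays at a geometric or root-exponential rate. In this model the price, counted in linear solves, tends to the degree of $f$ as $\delta\to0$, so it is bounded only for rational functions. Sharp constants follow for spectral projectors, fractional powers and the exponential.

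*AMS subject classification:* 65F60, 65F15, 65F10, 41A20.

*Key words:* Shift-and-invert, inner-outer iterations, matrix functions, rational approximation, complexity.

## 1 Introduction.

Many computations with a large matrix $A$ are reduced to linear systems with shifted matrices $A-z$. When these systems are solved iteratively, the cost is governed by the total number of inner steps. Golub and Ye [4] estimated this number for inverse iteration, assuming an inner iteration that converges linearly at a rate $\iota$. Each solve starts from the preceding solution and needs only a bounded residual reduction. For a fixed problem, an eigenvector is therefore obtained to accuracy $\delta$ in $O(\ln(1/\delta))$ inner steps, the same order as for one linear system. They closed by asking what their analysis implies for other methods based on inexact shift-and-invert transformations.

Later work has treated subspace iteration [22] and the residual Arnoldi and Jacobi–Davidson methods [11]. For Krylov methods, it is known that the inner tolerance can be relaxed as the outer iteration converges [18]. Relaxation has been applied to the matrix exponential [20] and to Stieltjes functions [8], and the effect of inexact solves on rational approximations of the exponential is bounded in [9, 15]. These results give sufficient inner accuracies for particular methods. Lower bounds are available for the number of products with $A$ [1, 14], and for conjugate gradients with a variable preconditioner [12]. They do not determine how many inner steps a shift-and-invert computation requires. In particular, they leave open whether warm starts or recycling could make a spectral projector as cheap as an eigenvector.

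In this paper, we answer this question for the computation of $f(A)b$. We take $A$ Hermitian with spectrum in a set $X$ made of a half-line and finitely many bounded intervals, and $f$ continuous on $X\cup\{\infty\}$ with $|f|\le1$. We assume that an inner iteration with rate $\iota$ is available at every shift. Let $N(\delta)$ be the least worst-case number of inner steps over all deterministic methods whose operation counts do not depend on $A$. We prove that

$$
N(\delta)\ln\frac1\iota=\sum_{j\ge0}\ln_+\frac{E_j(f)}{\delta}+O\big(L+J\ln(JL)\big),\qquad L=\ln\frac1\delta. \tag{1.1}
$$

Here $E_j(f)$ is the error of best rational approximation of degree $j$, and $J$ is essentially the degree needed for accuracy $\delta$. It is familiar that rational approximation governs the number of outer steps. By (1.1), it governs the inner work as well.

The upper bound is attained by a partial fraction method that combines warm starts with feedback of the inner residuals. The lower bound allows adaptive complex shifts, any reuse of earlier vectors, and any prescribed number of free products with $A$. It holds even for stationary inner iterations.

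Several ingredients come from elsewhere. Initial guesses combined from earlier solutions are used in [2]. The product of Hankel singular values appears, together with Hadamard's inequality, in the theory of roundoff noise of Mullis and Roberts [13], and error feedback is a standard device in digital filters. Our lower bound constructs the matrix while the method runs, as in [14].

In Section 2, we describe the iteration and bound its work. In Section 3, we prove the lower bound and deduce (1.1). Three examples are worked out in Section 4, and Section 5 contains some remarks on the scope of the results.

## 2 Inexact partial fraction iterations.

Let $X\subset\mathbb R$ be a union of $m$ disjoint closed intervals of positive length. One of them is $[\lambda_*,\infty)$ and the others are bounded. Put $\Omega=\mathbb C\setminus X$ and $d(z)=\operatorname{dist}(z,X)$, and fix $0<\iota<1$. We write $\|\cdot\|$ for the Euclidean norm. For scalar or vector functions, $\|\cdot\|_X$ and $\|\cdot\|_2$ are the supremum and $L^2$ norms on $X$. The letter $C$ denotes constants that depend only on $X$ and $\iota$.

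Let $f:X\to\mathbb C$ be continuous, with a finite limit at $\infty$ and $\|f\|_X\le1$. Let $E_j(f)$ be the infimum of $\|f-R\|_X$ over complex rational functions $R$ of degree at most $j$. For $0<\delta\le1/e$, define

$$
L=\ln\frac1\delta,\qquad J=2+\min\{j:E_j(f)\le\delta/4\},\qquad \Phi(\delta)=\sum_{j\ge0}\ln_+\frac{E_j(f)}\delta,
$$

where $\ln_+t=\ln\max\{1,t\}$.

A *problem* consists of a complex Hermitian matrix $A$ of any order with spectrum in $X$, a unit vector $b$, and maps $T_z$, $z\in\Omega$, such that

$$
\|r-(A-z)T_z(r)\|\le\iota\|r\|\quad\text{for all }r. \tag{2.1}
$$

An *inner step* is one evaluation of some $T_z$. Adding $T_z(r)$ to an approximate solution with residual $r$ reduces the residual by the factor $\iota$. One linear solve to accuracy $\delta$ thus takes $\lceil L/\ln(1/\iota)\rceil$ steps. The problem is *stationary* if every $T_z$ is linear.

A *method* is a deterministic procedure that is given $b$, and learns about $A$ only through inner steps and products $v\mapsto Av$. All other computations are free and exact. On every problem it must return $y$ with

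$$
\|y-f(A)b\|\le\delta,
$$

using at most $N$ inner steps and $P$ products. The numbers $N$ and $P$ may depend on $f,X,\iota,\delta$, but not on the problem. We let $N(\delta)$ be the least $N$ for which a method exists with some finite $P$. Independence of $\|A\|$ is the usual reason for using shift-and-invert transformations.

We now construct a method. Choose

$$
R=R(\infty)+\sum_{k=1}^p\alpha_ke_k,\qquad e_k(\lambda)=\frac1{\lambda-z_k},\qquad p\le J,\qquad\|f-R\|_X\le\frac\delta2, \tag{2.2}
$$

with distinct $z_k\in\Omega$ and $\alpha_k\ne0$. This is possible because multiple poles can be split by a small perturbation. If $p=0$, then $N(\delta)=\Phi(\delta)=0$, so we assume $p\ge1$.

**Inexact Partial Fraction Iteration:**

> Given $b$; set $q_0=b$.
>
> For $k=1,\dots,p$
>
> $\quad b_k=\sum_{j=0}^{k-1}g_{kj}q_j$;
>
> $\quad$Apply inner steps to $(A-z_k)x_k=b_k$, starting from $-\sum_{i<k}c_{ki}x_i$,
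>
> $\qquad$until $q_k=(A-z_k)x_k-b_k$ satisfies $\|q_k\|\le\epsilon_k$.
>
> End
>
> $y=R(\infty)b+\sum_k\alpha_kx_k$.

The parameters do not depend on the problem. Set $\epsilon_0=1$, $g_{k0}=g_{kk}=1$, and $g_{kj}=0$ for $j>k$. For each $j\ge1$, choose the remaining $g_{kj}$ to minimize $\|\psi_j\|_X$, where

$$
\psi_j=\sum_{k\ge j}\alpha_kg_{kj}e_k,\qquad\text{and put}\qquad\epsilon_j=\frac{\delta}{2p\|\psi_j\|_X}. \tag{2.3}
$$

Next let $g_k=(\epsilon_jg_{kj})_{j=0}^p\in\mathbb C^{p+1}$. Choose the $c_{ki}$, with $c_{kk}=1$, to minimize $\|\phi_k\|_X$, where

$$
\phi_k=(\lambda-z_k)\sum_{i\le k}c_{ki}g_ie_i. \tag{2.4}
$$

The $g_{kj}$ let later solves compensate for the residuals of earlier ones. The $c_{ki}$ let earlier solves supply initial guesses for later ones.

### 2.1 Analysis of the iteration.

For a rational function $\psi$ bounded on $X$, let $\mathcal L_\psi$ be the operator on $L^2(X)$ with the Loewner kernel $(\psi(\lambda)-\psi(\mu))/(\lambda-\mu)$. Let $\sigma_0\ge\dots\ge\sigma_{p-1}>0$ be the nonzero singular values of $\mathcal L_R$. Let $G$ be the Gram matrix of $e_1,\dots,e_p$ in $L^2(X)$.

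PROPOSITION 2.1. *We have $\|\mathcal L_\psi\|\le2\pi\|\psi\|_X$, and*

$$
\sigma_j\le2\pi E_j(f)+\pi\delta,\qquad\prod_{j<p}\sigma_j=|\alpha_1\cdots\alpha_p|\det G.
$$

PROOF. The operator $\mathcal L_\psi$ is the commutator of multiplication by $\psi$ with the principal value operator with kernel $1/(\lambda-\mu)$. The latter has norm at most $\pi$, which gives the first bound. The rank of $\mathcal L_\psi$ is at most $\deg\psi$. Hence $\sigma_j\le2\pi E_j(R)$, and the second bound follows from (2.2). The product formula holds because the kernel of $\mathcal L_R$ is $-\sum_k\alpha_ke_k(\lambda)e_k(\mu)$. □

To use this formula, we must pass from $L^2$ norms to the supremum norms in (2.3) and (2.4). We begin with an estimate of the type due to Gonchar and Grigoryan [6], and include a proof.

LEMMA 2.2. *Let $F$ be meromorphic in $\Omega$ with at most $n$ poles, counted with multiplicity, where $n\ge1$. Suppose $\limsup|F|\le1$ at every point of $X\cup\{\infty\}$. Then the sum $\operatorname{pp}F$ of its principal parts satisfies $\|\operatorname{pp}F\|_X\le Cn$, and $|F-\operatorname{pp}F|\le Cn$ in $\Omega$.*

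PROOF. Let $U$ be the sum of the Green functions of $\Omega$ with poles at the poles of $F$. The maximum principle gives $|F|\le e^U$. The flux of $\nabla U$ through a regular level set is at most $2\pi n$, so

$$
\iint_{s<U<t}|\nabla U|^2\le2\pi n(t-s).
$$

Consequently $\chi=\min\{(U-1)_+,1\}$ and $V=\min\{(2U-1)_+,1\}$ have Dirichlet integrals at most $4\pi n$. Both are Lipschitz with compact support in $\Omega$, and we extend them by zero.

The function $\chi F-\operatorname{pp}F$ has no poles, vanishes at $\infty$, and has $\bar\partial$-derivative $F\bar\partial\chi$. Where $\nabla\chi\neq0$, we have $|F|\le e^2$ and $V=1$. For $x\in X$, the Cauchy–Pompeiu formula therefore gives

$$
|\operatorname{pp}F(x)|\le C\Big(\iint|\nabla\chi|^2\Big)^{1/2}\Big(\iint\frac{V(\zeta)^2}{|\zeta-x|^2}\Big)^{1/2}.
$$

The last integral is at most $C\iint|\nabla V|^2$. Indeed, there are $0<t_0<t_1$, depending only on $X$, such that a circle about $x$ meets $X$ unless its radius lies in $[t_0,t_1]$. On a circle that meets $X$, the function $V$ has a zero, so $\int V^2d\theta\le4\int V_\theta^2d\theta$. This accounts for all radii outside $[t_0,t_1]$. The others are covered by the Poincaré inequality on the annulus $t_0/2<|\zeta-x|<t_1$, since $V$ is already controlled on its inner part.

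This proves the first bound. The second follows from the maximum principle. □

LEMMA 2.3. *Let $u=\sum_{i=1}^k\gamma_i/(\lambda-z_i)\ne0$, with vectors $\gamma_i$ and distinct $z_i\in\Omega$. There are scalars $c_i$, with $c_k=1$, such that*

$$
\Big\|(\lambda-z_k)\sum_{i=1}^k\frac{c_i\gamma_i}{\lambda-z_i}\Big\|_X\le Ck\,d(z_k)^{1/2}\|u\|_2.
$$

PROOF. Write $z=z_k$, $d=d(z)$ and $\phi_0=(\lambda-z)u$. For $\eta>0$, let $h$ be the harmonic function in $\Omega$ with continuous boundary values $\frac12\ln(\|\phi_0\|^2+\eta)$ on $X\cup\{\infty\}$.

There is a zero-free analytic function $O$ in $\Omega$ with $C^{-1}\le|O|e^{-h}\le C$. This is a classical construction (cf. [21]). The harmonic measures of the bounded intervals have a nonsingular period matrix. We can thus add to $h$ a combination of them, with bounded coefficients, that makes all conjugate periods multiples of $2\pi$. We then exponentiate the analytic completion.

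Put $F=O(z)\phi_0/O$ and

$$
\phi=\operatorname{pp}F+(F-\operatorname{pp}F)(z).
$$

Then $\phi$ is rational and finite at $\infty$, and $\phi(z)=\gamma_k$. Its poles are simple and lie among $z_1,\dots,z_{k-1}$, and the residue at $z_i$ is a multiple of $\gamma_i$. So $\phi$ has the required form. Applying Lemma 2.2 to the inner products of $F$ with unit vectors, we get $\|\phi\|_X\le Ck|O(z)|$.

It remains to bound $O(z)$. The set $X$ contains an interval $I$ of length $d$ within distance $Cd$ of $z$. We take it next to the nearest point of $X$ if $d$ is small, and in the half-line otherwise. Let $\theta$ map the complement of $I$ in the sphere conformally onto the unit disc, with $\theta(z)=0$. By scaling, $|\theta'(z)|\ge1/(Cd)$. Apply Cauchy's formula to $O\theta/(\lambda-z)$ and shrink the contour onto $X$. This gives

$$
|O(z)\theta'(z)|\le C\int_X\frac{\|\phi_0(\lambda)\|+\eta^{1/2}}{|\lambda-z|^2}\,d\lambda\le C\big(d^{-1/2}\|u\|_2+\eta^{1/2}/d\big),
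$$

because $\int_X|\lambda-z|^{-2}d\lambda\le4/d$. For small $\eta$, we obtain $|O(z)|\le Cd^{1/2}\|u\|_2$. □

THEOREM 2.4. *On every problem, stationary or not, the inexact partial fraction iteration returns $y$ with $\|y-f(A)b\|\le\delta$. It takes $N$ inner steps and at most $N+p$ products, where*

$$
N\ln(1/\iota)\le\Phi(\delta)+CJ\ln J.
$$

PROOF. The algorithm gives $x_k=\sum_{j\le k}g_{kj}e_k(A)q_j$. Hence

$$
y=R(A)b+\sum_{j=1}^p\psi_j(A)q_j,
$$

and the error bound follows from (2.2) and (2.3).

Write $\phi_{kj}$, $0\le j\le p$, for the components of $\phi_k$. The initial residual of the $k$th solve is

$$
b_k+(A-z_k)\sum_{i<k}c_{ki}x_i=\sum_{j<k}\phi_{kj}(A)\,q_j/\epsilon_j.
$$

Its norm is at most $\beta_k=p\|\phi_k\|_X$. Since $\phi_{kk}$ is the constant $\epsilon_k$, we have $\beta_k\ge\epsilon_k$. Therefore

$$
(N-p)\ln\frac1\iota\le\ln\prod_{k=1}^p\frac{\beta_k}{\epsilon_k}. \tag{2.5}
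$$

Let $v_k$ be the component of $e_k$ orthogonal in $L^2(X)$ to all $e_i$ with $i>k$. Let $u_k$ be the component of $g_ke_k$ orthogonal to all $g_ie_i$ with $i<k$. Apply Lemma 2.3 to $u_k$ and to $v_k$, with $z_k$ as the distinguished pole. In the second case, multiply the resulting function by $\alpha_k/(\lambda-z_k)$. By minimality,

$$
\|\phi_k\|_X\le Cp\,d(z_k)^{1/2}\|u_k\|_2,\qquad\|\psi_k\|_X\le Cp\,|\alpha_k|\,d(z_k)^{-1/2}\|v_k\|_2.
$$

Now $\prod\|v_k\|_2^2=\det G$ and $\prod\|u_k\|_2^2=\det\tilde G$, where $\tilde G$ is the Gram matrix of the $g_ke_k$. Proposition 2.1 then gives

$$
\prod_k\frac{\beta_k}{\epsilon_k}\le(Cp^4)^p\Big(\frac{\det\tilde G}{\det G}\Big)^{1/2}\prod_{j<p}\frac{\sigma_j}\delta. \tag{2.6}
$$

To compare the determinants, let $a\in(\ker\mathcal L_R)^\perp$ and set $t_k=-\alpha_k\int_Xe_ka$. The map $a\mapsto t$ is a bijection onto $\mathbb C^p$, and

$$
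\mathcal L_Ra=\sum_kt_ke_k,\qquad\mathcal L_{\psi_j}a=\sum_kt_kg_{kj}e_k.
$$

Since $\epsilon_j\|\mathcal L_{\psi_j}\|\le\pi\delta/p$, we have

$$
\Big\|\sum_kt_kg_ke_k\Big\|_2^2\le\|\mathcal L_Ra\|_2^2+\pi^2\delta^2\|a\|_2^2.
$$

Thus $\det\tilde G/\det G\le\prod_j(1+\pi^2\delta^2/\sigma_j^2)$. Using Proposition 2.1 again, we bound the right side of (2.6) by

$$
(Cp^4)^p\prod_{j<p}\Big(\frac{\sigma_j}\delta+\pi\Big)\le(Cp^4)^pe^{\Phi(\delta)},
$$

with a larger $C$ on the right. The theorem follows from (2.5). □

REMARK 2.1. The theorem also applies to $f(B^{-1}A)b$ for a Hermitian pencil with $B$ positive definite and eigenvalues in $X$. Replace $A-z_k$ by $A-z_kB$ and set $q_0=Bb$. Measure $b$ and the error in the $B$-norm, and residuals in the $B^{-1}$-norm. This is the iteration above for $B^{-1/2}AB^{-1/2}$. No system with $B$ has to be solved if the $k$th inner iteration is run for $\lceil\ln(\beta_k/\epsilon_k)/\ln(1/\iota)\rceil$ steps.

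## 3 Lower bounds on computational work.

In this section, we show that no method does essentially better. The argument has two parts. First, a space that contains an approximation of $f(A)b$ and was built by shifted solves also contains approximations of all divided differences $(A-\mu)^{-1}(f(A)-f(\mu))b$. Second, an inner step can increase a certain ratio of volumes in this space by little more than the factor $1/\iota$.

We first give a lemma that will neutralize products with $A$ and very large shifts.

LEMMA 3.1. *Let $N\ge0$ and $M\ge\max\{N,1\}$ be integers, let $\varrho_0\ge\max\{\lambda_*,1\}$, and let $\tau>0$. There is a set $\Xi'\subset(\varrho_0,\infty)$ of $(N+1)(M+1)$ points with the following property. For each polynomial $\omega$ of degree at most $N$ without zeros in $X$, there is $\varrho\ge\varrho_0$ such that*

$$
\|(v-v^\flat)(z)-(v-v^\flat)(z')\|\le\tau\max_{\xi\in\Xi'}\|v(\xi)\|\qquad(|z|,|z'|\le\varrho)
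$$

*whenever $\omega v$ is a vector polynomial of degree at most $M$. Here $v^\flat$ is the sum of the principal parts of $v$ at its poles in $|z|\le\varrho$.*

PROOF. For $K\ge8$, let $\Xi'$ consist of the points

$$
\tfrac14K^{t+1}\varrho_0(1+i/M),\qquad0\le t\le N,\quad0\le i\le M.
$$

For some $\varrho=K^t\varrho_0$ with $t\le N$, the annulus $\varrho<|z|\le K\varrho$ contains no zero of $\omega$. Put $\Lambda=K\varrho/4$. On $\Lambda\le|\zeta|\le2\Lambda$, the modulus of $\omega$ varies by a factor of at most $5^N$.

Interpolating $\omega v$ at the $M+1$ points of $\Xi'$ in $[\Lambda,2\Lambda]$, we find $\|v\|\le C_M\max_{\Xi'}\|v\|$ on $|\zeta|=\Lambda$, where $C_M$ depends only on $M$. Inside this circle, $v-v^\flat$ is the Cauchy integral of $v$. Its oscillation on $|z|\le\varrho$ is therefore at most $16K^{-1}C_M\max_{\Xi'}\|v\|$. Take $K$ large. □

A *scaled Loewner matrix* of $f$ of order $n$ is a matrix

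$$
\mathbf L=\Big[a_ia_l'\,\frac{f(\lambda_i)-f(\mu_l)}{\lambda_i-\mu_l}\Big]_{i,l=1}^n,
$$

where the $\lambda_i,\mu_l$ are $2n$ distinct points of $X$, and the positive weights satisfy $a_ia'_l\le|\lambda_i-\mu_l|$.

PROPOSITION 3.2. *Let $f$ be any bounded function on $X$ and let $\delta>0$. Suppose a method with $N$ inner steps and $P$ products has error at most $\delta$ on all stationary problems. Then every scaled Loewner matrix $\mathbf L$ of $f$ of order $n$ satisfies*

$$
1+N\ln\frac1\iota\ge\sum_j\ln_+\frac{\sigma_j(\mathbf L)}{17n^2\delta\sqrt{N+2}}.
$$

PROOF. We may assume $P\ge1$. Put $M=N+P$ and $\eta=1/(N+2)$. Since $\eta\le1/2$, we can choose $\tau>0$ with

$$
(1-\eta)^{-1/2}+\tau\sqrt{4n/\eta}\le1+\eta,\qquad\tau(\|f\|_X+\delta)\le\delta. \tag{3.1}
$$

Take $\Xi'$ from Lemma 3.1, with $\varrho_0$ larger than all $|\lambda_i|,|\mu_l|$, and with the tolerance $\tau\,[\eta/(2(N+1)(M+1))]^{1/2}$. Let $\Xi=\{\lambda_i\}\cup\{\mu_l\}\cup\Xi'$. Let $\nu_0$ be the probability distribution on $\Xi$ that gives mass $1/(4n)$ to each $\lambda_i$ and $\mu_l$, and is uniform on $\Xi'$.

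*Step 1: The space.* Let $H$ consist of the functions $v=(v_0,\dots,v_N):\Xi\to\mathbb C^{N+1}$, with

$$
\|v\|_H^2=\sum_{\xi\in\Xi}|v|_\xi^2,\qquad|v|_\xi^2=\sum_{s=0}^N\nu_s(\xi)|v_s(\xi)|^2.
$$

The probability distribution $\nu_s\ge\eta\nu_0$ will be chosen when component $s$ is first used. Unused components receive $\nu_0$. Let $w_s$ be the constant function equal to the $s$th coordinate vector.

Let $\hat A$ be multiplication by the variable $\lambda$ on $H$. On an additional space $H'=\mathbb C^{M+1}$, let $\hat A=\lambda_*I$ and let all inner steps be exact.

We run the method in a Euclidean space of the same dimension as $H\oplus H'$, with any unit vector $b$. We maintain subspaces $\mathcal K\subset H$ and $\mathcal K'\subset H'$, and an isometry $Q$ from $\mathcal K\oplus\mathcal K'$ into that space. Initially $\mathcal K=\operatorname{span}\{w_0\}$, $\mathcal K'=0$ and $Qw_0=b$.

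If the method submits a vector outside the range of $Q$, we add an unused direction of $H'$ to $\mathcal K'$ and map it to the new orthogonal component. We then compute the answer in $H\oplus H'$, add its $H$-part to $\mathcal K$, extend $Q$ isometrically, and return the image of the answer. The output of the method is treated as one more submitted vector.

*Step 2: The inner steps.* On $H$, the inner step at $z$ will be $(\hat A-z)^{-1}S_z$. At any time, the linear map $S_z$ is defined on a subspace $\mathcal R_z\subset\mathcal K$, initially zero, and

$$
\|(I-S_z)v\|_H=\iota\|v\|_H\qquad(v\in\mathcal R_z). \tag{3.2}
$$

In particular, $\operatorname{Re}\langle S_zv,v\rangle>0$ for nonzero $v\in\mathcal R_z$. The $H$-part of a vector submitted at $z$ can therefore be written as $v'+r$, with $v'\in\mathcal R_z$ and $r\perp S_z\mathcal R_z$.

If $r=0$, the answer is already determined and lies in $\mathcal K$. Otherwise, suppose this is the $k$th step with $r\ne0$, counted over all shifts. For the rest of this proof, write $z_k=z$ and $r_k=r/\|r\|_H$. Define

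$$
\nu_k(\xi)=(1-\eta)|r_k|_\xi^2+\eta\nu_0(\xi),\qquad t_k=\sqrt{1-\iota^2}\,r_k+\iota w_k,\qquad S_zr_k=\sqrt{1-\iota^2}\,t_k. \tag{3.3}
$$

All earlier vectors lie in components $0,\dots,k-1$, so $w_k$ is orthogonal to them. Thus $\|t_k\|_H=1$, and

$$
(I-S_z)r_k=\iota^2r_k-\iota\sqrt{1-\iota^2}\,w_k
$$

has norm $\iota$. Its inner product with $(I-S_z)v$, for $v\in\mathcal R_z$, is $\iota^2\langle r_k,v\rangle$. Hence (3.2) persists when $r_k$ is added to $\mathcal R_z$. The step adds to $\mathcal K$ the vector

$$
x_k=t_k/(\lambda-z_k).
$$

At any stage, $Q$ and all the maps $(I-S_z)/\iota$ can be extended to unitary maps. This produces a stationary problem with $A=Q\hat AQ^*$ that satisfies (2.1) and agrees with all answers given. The method therefore stops within its budget. The $H$-part $y\in\mathcal K$ of its output satisfies

$$
\|y-fw_0\|_H\le\delta. \tag{3.4}
$$

*Step 3: Divided differences.* Let $\omega=\prod_k(\lambda-z_k)$. By induction on the operations, every $v\in\mathcal K$ is the restriction to $\Xi$ of a rational function for which $\omega v$ is a polynomial of degree at most $M$. This function is unique, since $\Xi$ has more than $M$ points. Take $\varrho$ and $\flat$ from Lemma 3.1. Because $\nu_s\ge\eta\nu_0$, our choice of tolerance gives

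$$
\|(v-v^\flat)(z)-(v-v^\flat)(z')\|\le\tau\|v\|_H\qquad(|z|,|z'|\le\varrho), \tag{3.5}
$$

both for $v\in\mathcal K$ and for $v=t_k$.

Call $k$ *small* if $|z_k|\le\varrho$, and let $\mathcal D$ be the span of the $x_k^\flat$ with $k$ small. Let $\theta$ be a scalar rational function that is regular at the small $z_k$. Write $\theta*u$ for the sum of the principal parts of $\theta u$ at these points. By Hermite interpolation, $\theta$ acts here as a polynomial does. A space of such principal parts that is invariant under $\lambda*$ is therefore invariant under $\theta*$.

We claim that $\mathcal D$ is invariant under $\lambda*$ and contains $v^\flat$ for every $v\in\mathcal K$. We check this inductively for the spaces generated up to each time. A product gives $(\lambda v)^\flat=\lambda*v^\flat$. In step $k$, the function $t_k^\flat=\sqrt{1-\iota^2}\,r_k^\flat$ lies in the space already generated. If $k$ is small, then $(\lambda-z_k)*x_k^\flat=t_k^\flat$, so adding $x_k^\flat$ preserves invariance. Otherwise $x_k^\flat=(\lambda-z_k)^{-1}*t_k^\flat$ is already in the space. This proves the claim.

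In particular,

$$
u_l:=\frac{y^\flat(\lambda)-y^\flat(\mu_l)}{\lambda-\mu_l}=(\lambda-\mu_l)^{-1}*y^\flat\in\mathcal D. \tag{3.6}
$$

*Step 4: Volumes.* For $u\in\mathcal D$, let $Wu$ be the vector with entries $a_i\nu_s(\lambda_i)^{1/2}u_s(\lambda_i)$, grouped in blocks according to the component $s$. Let $W_0u$ be block $0$, and let $W_1u$ consist of the other blocks.

Let $k$ be small and put $h=t_k-t_k^\flat$. Then

$$
(\lambda-z_k)x_k^\flat(\lambda)=t_k^\flat(\lambda)+h(z_k)=t_k(\lambda)+h(z_k)-h(\lambda).
$$

Component $k$ of this function equals $\iota$, and the later components vanish. By (3.3),

$$
|t_k|_{\lambda_i}^2\le\frac{\nu_k(\lambda_i)}{1-\eta},\qquad\nu_k(\lambda_i)\ge\frac\eta{4n}.
$$

With (3.5) and (3.1), this gives $|(\lambda-z_k)x_k^\flat|_{\lambda_i}\le(1+\eta)\nu_k(\lambda_i)^{1/2}$. Hence $\|Wx_k^\flat\|$ is at most $(1+\eta)/\iota$ times the norm of its $k$th block, which is nonzero.

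Let $D_0$ and $D_1$ have columns $W_0x_k^\flat$ and $W_1x_k^\flat$, for $k$ small. The columns preceding column $k$ vanish in block $k$. So $\det D_1^*D_1$ is at least the product of the squared norms of these diagonal blocks. By Hadamard's inequality, $\det(D_0^*D_0+D_1^*D_1)\le\prod_k\|Wx_k^\flat\|^2$.

Put $\Theta=D_0(D_1^*D_1)^{-1}D_1^*$, or $\Theta=0$ if no $k$ is small. Then $W_0=\Theta W_1$ on $\mathcal D$, and

$$
\prod_j\big(1+\sigma_j(\Theta)^2\big)=\frac{\det(D_0^*D_0+D_1^*D_1)}{\det D_1^*D_1}\le\Big(\frac{1+\eta}\iota\Big)^{2N}\le e^2\iota^{-2N}. \tag{3.7}
$$

*Step 5: Conclusion.* Put $\delta'=\delta\sqrt{4n/\eta}$. By (3.4), $\|y(\xi)-f(\xi)w_0\|\le\delta'$ at each $\lambda_i$ and $\mu_l$. By (3.5) and (3.1),

$$
\|y^\flat(\lambda_i)-y^\flat(\mu_l)-(f(\lambda_i)-f(\mu_l))w_0\|\le3\delta'.
$$

Let $Y_0$ and $Y_1$ have columns $a_l'W_0u_l$ and $a_l'W_1u_l$, with $u_l$ as in (3.6). Since $a_ia_l'\le|\lambda_i-\mu_l|$, we obtain

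$$
\|Y_0-(4n)^{-1/2}\mathbf L\|\le3n\delta',\qquad\|Y_1\|\le3n\delta'.
$$

Moreover $Y_0=\Theta Y_1$ by (3.6). Therefore

$$
\sigma_j(\mathbf L)\le12n^2\delta\eta^{-1/2}\big(1+\sigma_j(\Theta)\big)\le17n^2\delta\sqrt{N+2}\,\big(1+\sigma_j(\Theta)^2\big)^{1/2}.
$$

Combining this with (3.7) completes the proof. □

We now return to the function $R$ of (2.2). The next two lemmas provide a scaled Loewner matrix of $R$ whose singular values are not much smaller than the approximation errors.

LEMMA 3.3. *The function $R$ has a scaled Loewner matrix $\mathbf L$ of order $n=32p^2$ with $\sigma_j(\mathbf L)\ge\sigma_j/(Cp^6)$ for all $j<p$.*

PROOF. Let the entries of the vector $o(\lambda)$ form an orthonormal basis of $\operatorname{span}\{e_k\}$. The kernel of $\mathcal L_R$ is $o(\lambda)^TSo(\mu)$, where the matrix $S$ has singular values $\sigma_j$. Draw the $\lambda_i$ and $\mu_l$ independently from the probability density $\gamma=\|o\|^2/p$ on $X$. They are distinct almost surely.

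Let $O_1$ have rows $(n\gamma(\lambda_i))^{-1/2}o(\lambda_i)^T$, and define $O_2$ likewise from the $\mu_l$. By independence, $\mathbb E\|O_t^*O_t-I\|_F^2\le p^2/n=1/32$ for $t=1,2$. With probability at least $3/4$, both deviations are at most $1/2$. In that case $\sigma_j(O_1SO_2^T)\ge\sigma_j/2$.

Put $Z_{il}=|\lambda_i-\mu_l|\,(\gamma(\lambda_i)\gamma(\mu_l))^{1/2}$. The Hardy–Littlewood–Sobolev inequality gives

$$
\mathbb EZ_{il}^{-1/2}=\iint\frac{\gamma(\lambda)^{3/4}\gamma(\mu)^{3/4}}{|\lambda-\mu|^{1/2}}\,d\lambda\,d\mu\le C\|\gamma^{3/4}\|_{L^{4/3}}^2=C.
$$

With probability at least $1/2$, we thus have $Z_{il}\ge1/(Cn^4)$ for all $i,l$. Choose points for which both events occur. Then $O_1SO_2^T/(Cn^3)$ is the required matrix. □

We use the following extension of the Adamyan–Arov–Krein theorem, due to Prokhorov [16]. Let $D$ be a bounded domain whose boundary consists of $m$ disjoint analytic Jordan curves, and let $F$ be continuous on $\partial D$. Let $s_0\ge s_1\ge\cdots$ be the singular values of the Hankel form $\int_{\partial D}Fuv\,dw$ on the Smirnov space $E^2(D)$. Then, for $j\ge m-1$, the distance in $L^\infty(\partial D)$ from $F$ to the sums of a bounded analytic function and a rational function of degree at most $j+m-1$ is at most $s_j$.

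LEMMA 3.4. *For $m-1\le j<p$, we have $E_{j+m-1}(R)\le Cp\,\sigma_j$.*

PROOF. Let $\kappa$ map such a domain $D$ conformally onto $\Omega$. By reflection, $\kappa$ is meromorphic across $\partial D$, and $\partial D$ covers each interior point of $X$ twice. The winding number of $\kappa'$ along a smooth Jordan curve is the difference of two rotation indices, each equal to $\pm1$. It is therefore even, and $\sqrt{\kappa'}$ is single-valued.

Put $\zeta_k=\kappa^{-1}(z_k)$. The function $\sqrt{\kappa'}/(\kappa-z_k)$ is bounded near $\partial D$. For $u\in E^2(D)$, the residue theorem and the substitution $\lambda=\kappa(w)$ give

$$
2\pi i\,\frac{u(\zeta_k)}{\sqrt{\kappa'(\zeta_k)}}=\int_{\partial D}\frac{u\sqrt{\kappa'}}{\kappa-z_k}\,dw=\int_X(\mathcal Cu)\,e_k\,d\lambda.
$$

Here $\mathcal Cu(\lambda)$ is the difference of the two boundary values of $u/\sqrt{\kappa'}$ over $\lambda$, so $\|\mathcal C\|\le\sqrt2$. It follows that

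$$
\int_{\partial D}(R\circ\kappa)\,uv\,dw=2\pi i\sum_k\alpha_k\frac{u(\zeta_k)v(\zeta_k)}{\kappa'(\zeta_k)}=-\frac1{2\pi i}\int_X(\mathcal L_R\,\mathcal Cu)(\mathcal Cv)\,d\lambda.
$$

Hence $s_j\le\sigma_j/\pi$ for $F=R\circ\kappa$.

By Prokhorov's theorem, there is a function $h$, meromorphic in $\Omega$ with at most $j+m-1$ poles, such that $\limsup|R-h|\le\sigma_j$ on the boundary. Lemma 2.2, applied to $R-h$, gives

$$
\|R-R(\infty)-\operatorname{pp}h\|_X\le Cp\,\sigma_j.
$$

The function $R(\infty)+\operatorname{pp}h$ has degree at most $j+m-1$. □

We can now prove the main result.

THEOREM 3.5. *Let $X$, $f$, $\iota$ and the class of deterministic methods be as in Section 2. For $0<\delta\le1/e$,*

$$
\Big|N(\delta)\ln\frac1\iota-\sum_{j\ge0}\ln_+\frac{E_j(f)}\delta\Big|\le C\big(L+J\ln(JL)\big),
$$

*where $C$ depends only on $X$ and $\iota$. The same holds if methods are required to succeed only on stationary problems.*

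PROOF. Theorem 2.4 gives the upper bound. Since $\Phi(\delta)\le JL$, it also shows that $N=N(\delta)\le CJ(L+\ln J)$.

A method with error $\delta$ for $f$ has error at most $2\delta$ for $R$. Proposition 3.2 and Lemma 3.3 therefore give

$$
1+N\ln\frac1\iota\ge\sum_{j<p}\ln_+\frac{\sigma_j}{CJ^{10}\delta\sqrt{N+2}}.
$$

Suppose $E_i(f)>\delta$. Then $i<p$ and $E_i(R)\ge E_i(f)/2$. If also $i\ge2m-2$, Lemma 3.4 gives $\sigma_{i-m+1}\ge E_i(f)/(CJ)$. Each of the first $2m-2$ terms of $\Phi(\delta)$ is at most $L$. Hence

$$
1+N\ln\frac1\iota\ge\Phi(\delta)-(2m-2)L-J\ln\big(CJ^{11}\sqrt{N+2}\big).
$$

Inserting the upper bound for $N$ in the last term finishes the proof. □

The first corollary identifies the functions that share the property found in [4] for eigenvectors.

COROLLARY 3.6. *Under the assumptions of Theorem 3.5,*

$$
\lim_{\delta\to0}\frac{N(\delta)\ln(1/\iota)}{\ln(1/\delta)}=\deg f,
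$$

*where $\deg f=\infty$ if $f$ is not the restriction of a rational function.*

PROOF. If $f$ is rational, then $J$ is bounded, and $E_j(f)>0$ exactly for $j<\deg f$. The result follows from Theorem 3.5.

If $f$ is not rational, it has nonsingular Loewner matrices of arbitrarily large order. Otherwise, take a nonsingular one of the largest order $n\ge0$. Border it with a fixed column point $\mu_0$ and a variable row point $\lambda$. Expanding the vanishing determinant gives

$$
\sum_{l=0}^nc_l\frac{f(\lambda)-f(\mu_l)}{\lambda-\mu_l}=0,\qquad c_0\ne0,
$$

for all but finitely many $\lambda\in X$. By continuity, $f$ would be rational.

Now fix a nonsingular Loewner matrix of order $n$ and scale it. Proposition 3.2 gives

$$
N(\delta)\ln(1/\iota)+\tfrac n2\ln(N(\delta)+2)\ge nL-O(1).
$$

The lower limit in question is therefore at least $n$, and $n$ is arbitrarily large. □

COROLLARY 3.7. *Under the assumptions of Theorem 3.5, suppose $\ln(1/E_j(f))\sim aj^s$ as $j\to\infty$, with $a,s>0$. Then*

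$$
N(\delta)\ln\frac1\iota\sim\frac s{1+s}\,a^{-1/s}L^{1+1/s}\qquad(\delta\to0).
$$

*The inexact partial fraction iteration attains this count.*

PROOF. We have $J\sim(L/a)^{1/s}$ and $\Phi(\delta)\sim\int_0^\infty(L-at^s)_+\,dt$, which equals the stated expression. The remainder in Theorem 3.5 is of lower order. □

Solving $J$ systems separately, each to accuracy $\delta$, takes about $JL/\ln(1/\iota)$ steps. The optimal count is the fraction $s/(1+s)$ of this. In the worst case, all strategies for thresholds, initial guesses and recycling together thus save an asymptotic factor of exactly two for geometric convergence, and exactly three for root-exponential convergence.

## 4 Examples.

In this section, we evaluate Corollary 3.7 for three functions whose approximation rates are known.

EXAMPLE 4.1. Let $X=[0,\rho]\cup[1,\infty)$ with $0<\rho<1$. Let $f=1$ on $[0,\rho]$ and $f=0$ on $[1,\infty)$. Then $f(A)$ is a spectral projector of unrestricted rank, and $\rho$ plays the part of the eigenvalue ratio in [4].

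The domain $\Omega$ is conformally equivalent to an annulus with ratio of radii $\exp(\pi\mathbf K'/\mathbf K)$. Here $\mathbf K$ and $\mathbf K'$ are the complete elliptic integrals of the first kind with moduli $\sqrt\rho$ and $\sqrt{1-\rho}$. The asymptotic solution of Zolotarev's third problem [5], and its equivalence with the fourth [10], give $\ln(1/E_j)\sim\pi\mathbf K'j/(2\mathbf K)$. Hence

$$
N(\delta)\ln\frac1\iota\sim\frac{\mathbf K}{\pi\mathbf K'}\ln^2\frac1\delta.
$$

For $\rho=1/2$ the constant is $1/\pi$. With the same gap and the same inner rate, an isolated eigenvector costs $O(L)$ inner steps, whereas the projection of a given vector costs order $L^2$ in the worst case.

EXAMPLE 4.2. Let $X=[1,\infty)$ and $f(\lambda)=\lambda^{-\alpha}$, with $\alpha>0$ not an integer. The substitution $x=1/\lambda$ leads to $x^\alpha$ on $[0,1]$. For real approximants, Stahl [19] proved that $\ln(1/E_j)\sim2\pi\sqrt{\alpha j}$. For a real function on an interval, complex approximants of the same degree gain at most a factor of two (see [17]). Hence

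$$
N(\delta)\ln\frac1\iota\sim\frac1{12\pi^2\alpha}\ln^3\frac1\delta.
$$

For a positive integer $\alpha$, Corollary 3.6 gives $\alpha\ln(1/\delta)$ instead.

EXAMPLE 4.3. Let $X=[0,\infty)$ and $f(\lambda)=e^{-\lambda}$. Gonchar and Rakhmanov [7] proved that $E_j^{1/j}\to1/q$, where $q=9.28902\ldots$. Hence

$$
N(\delta)\ln\frac1\iota\sim\frac1{2\ln q}\ln^2\frac1\delta\approx0.224\ln^2\frac1\delta.
$$

## 5 Concluding remarks.

We have expressed the least total work of inexact shift-and-invert computations of $f(A)b$ in terms of the rational approximation errors of $f$, using the linear model of inner convergence from [4]. In this model, a bounded number of linear solves suffices only for rational functions. For the functions of Section 4, one pass through a partial fraction expansion, with warm starts and residual feedback, is optimal to leading order.

The results are worst-case statements about deterministic methods in exact arithmetic. The matrices in the lower bound are complex and have very large norm, and their inner iteration matrices need not be Hermitian. Particular problems can be cheaper, for example when polynomial Krylov methods are effective or when real arithmetic lets one solve serve two conjugate shifts. The upper bound assumes the same inner rate at every pole, and we have not studied the effect of rounding errors on it.

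It would be of interest to extend (1.1) to non-normal matrices and to inner rates that depend on the shift. Another question is whether an adaptive rational Krylov method [3] can attain the optimal count without knowing $X$ in advance.

## REFERENCES

1. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.
2. P. F. Fischer, *Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 163 (1998), pp. 193–204.
3. S. Güttel, *Rational Krylov approximation of matrix functions: Numerical methods and optimal pole selection*, GAMM-Mitt., 36 (2013), pp. 8–31.
4. G. H. Golub and Q. Ye, *Inexact inverse iteration for generalized eigenvalue problems*, BIT, 40 (2000), pp. 671–684.
5. A. A. Gonchar, *Zolotarev problems connected with rational functions*, Math. USSR-Sb., 7 (1969), pp. 623–635.
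6. A. A. Gonchar and L. D. Grigoryan, *On estimates of the norm of the holomorphic component of a meromorphic function*, Mat. Sb., 99 (1976), pp. 634–638.
7. A. A. Gonchar and E. A. Rakhmanov, *Equilibrium distributions and degree of rational approximation of analytic functions*, Math. USSR-Sb., 62 (1989), pp. 305–348.
8. S. Güttel and M. Schweitzer, *A comparison of limited-memory Krylov methods for Stieltjes functions of Hermitian matrices*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 83–107.
9. S. Güttel and S. Shao, *Uniform-in-time rational approximation of the matrix exponential with real poles*, arXiv:2607.18018, 2026.
10. M.-P. Istace and J.-P. Thiran, *On the third and fourth Zolotarev problems in the complex plane*, SIAM J. Numer. Anal., 32 (1995), pp. 249–259.
11. Z. Jia and C. Li, *On inner iterations in the shift-invert residual Arnoldi method and the Jacobi–Davidson method*, arXiv:1109.5455, 2011.
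12. A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.
13. C. T. Mullis and R. A. Roberts, *Synthesis of minimum roundoff noise fixed point digital filters*, IEEE Trans. Circuits Syst., 23 (1976), pp. 551–562.
14. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.
15. L. Orecchia, S. Sachdeva, and N. K. Vishnoi, *Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator*, in Proc. 44th ACM Symposium on Theory of Computing, 2012, pp. 1141–1160.
16. V. A. Prokhorov, *On a theorem of Adamian, Arov, and Krein*, Russian Acad. Sci. Sb. Math., 78 (1994), pp. 77–90.
17. A. Ruttan and R. S. Varga, *A unified theory for real vs. complex rational Chebyshev approximation on an interval*, Trans. Amer. Math. Soc., 312 (1989), pp. 681–697.
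18. V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003), pp. 454–477.
19. H. R. Stahl, *Best uniform rational approximation of $x^\alpha$ on $[0,1]$*, Acta Math., 190 (2003), pp. 241–306.
20. J. van den Eshof and M. Hochbruck, *Preconditioning Lanczos approximations to the matrix exponential*, SIAM J. Sci. Comput., 27 (2006), pp. 1438–1457.
21. H. Widom, *Extremal polynomials associated with a system of curves in the complex plane*, Adv. Math., 3 (1969), pp. 127–232.
22. Q. Ye and P. Zhang, *Inexact inverse subspace iteration for generalized eigenvalue problems*, Linear Algebra Appl., 434 (2011), pp. 1697–1715.
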